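# Conjugate gradient rates for the iterative solution of symmetric piecewise linear systems arising from obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete obstacle problem with $n$ unknowns can be written as a piecewise linear system and solved by a Newton-type iteration, which ends after at most $n$ steps. We ask how large the error can be before the end. For a symmetric $M$-matrix $T=\alpha I-B$ and exact linear solves, we prove that the errors in the energy norm are exactly those of the conjugate gradient method for an auxiliary tridiagonal system. If $T$ is nonsingular, $k$ steps divide the error by at least the Chebyshev factor $C_k(\alpha/\rho(B))$, and this is best possible. A second bound involves all the small eigenvalues and yields superlinear convergence.

For the Laplacian on a grid of $N^d$ nodes, $d\ge2$, with Dirichlet conditions, the worst-case number of steps needed to reach a small relative error $\varepsilon$ has exact order $\min\{N^d,\,N\log^{1-1/d}(1/\varepsilon)\}$. With Neumann conditions, $\varepsilon$ must be replaced by $\varepsilon/\log N$ if $d=2$, and by $\varepsilon/N^{d-2}$ if $d\ge3$. The exact order is also found for an implicit time step $\Delta t\ge h^2$ of the parabolic problem with Dirichlet conditions.

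## 1. Introduction

Obstacle problems, once discretized, are commonly solved by guessing the coincidence set, solving a linear system on its complement, and correcting the guess. For $M$-matrices this procedure goes back to Chandrasekaran [5]. It is also known as the primal-dual active set strategy [9] and as Howard's algorithm [2]. Brugnano and Sestini [4] cast it in the language of the *piecewise linear systems* (PLS) of [3], and included the singular matrices produced by Neumann conditions. They proved monotone convergence in at most $n$ steps.

Their experiments on $N\times N$ grids need far fewer than $n=N^2$ steps. In one test, moreover, Dirichlet and Neumann conditions give identical counts, and in a parabolic test the count hardly depends on the mesh. This suggests looking at the whole convergence history. *How large can the error be after $k$ steps, and how does the answer depend on the boundary conditions and on the time step?*

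Papadopoulos and Hintermüller [11] prove that the obstacle is released one layer of nodes at a time, and give a global rate in terms of the dual infeasibility. They also observe superlinear error curves whose length doubles when the mesh is halved.

The closest upper bounds come from the computation of regularized PageRank vectors. Martínez-Rubio, Wirth and Pokutta [10] use conjugate directions on growing supports. Cui, Wei and Yang [6] and Zhou [13] show that variants of the iteration with an activation threshold need, up to logarithmic factors, a number of steps proportional to the square root of the condition number. The former use a potential function on blocks of steps, and the latter a block Cholesky factorization and Chebyshev polynomials. Our arguments are related to both ideas. On a grid, a bound of that type gives at best $O(N\log(1/\varepsilon))$ steps, and it is void for a singular matrix.

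In this paper we consider symmetric matrices, or matrices made symmetric by diagonal scaling, and we assume exact linear solves. We show that the errors are those of a conjugate gradient (CG) process, which gives the condition number bound with its exact constant. We then go beyond the condition number, with a superlinear bound of the kind known for CG on linear systems [1]. On grids this lowers the power of $\log(1/\varepsilon)$ to $1-1/d$, which we prove to be optimal. It also shows that Neumann conditions are slower than Dirichlet conditions in the worst case.

Section 2 recalls the iteration. Section 3 relates it to CG, and Section 4 proves the superlinear bound. Sections 5 and 6 treat the classical and the parabolic obstacle problem. The examples proving the lower bounds on grids are in Section 7, and Section 8 concludes.

## 2. The obstacle problem and its PLS

After discretization and subtraction of the obstacle, the problem reads

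$$y\ge0,\qquad Ty\ge b,\qquad y^T(Ty-b)=0. \tag{1}$$

Let $P(x)$ be the diagonal matrix whose $i$th entry is $1$ if $x_i\ge0$, and $0$ otherwise. Then (1) is equivalent to the PLS $[I-P(x)+TP(x)]x=b$, through $y=\max\{0,x\}$ and $x=y+b-Ty$.

Unless otherwise stated, $T=\alpha I-B\in\mathbb R^{n\times n}$ is **symmetric** and irreducible, $B\ge O$, and one of the following holds.

- **T1:** $\rho(B)<\alpha$.
- **T2:** $\rho(B)=\alpha$. The null space of $T$ is then spanned by a vector $v>0$, and we admit only data with $v^Tb\le0$.

We write $\|z\|$ for the Euclidean norm and $\|z\|_T=(z^TTz)^{1/2}$ for the energy norm, which is a seminorm under **T2**. The principal submatrix $T_S$ on an index set $S$ is positive definite and has a nonnegative inverse, provided that $S$ is a proper subset under **T2**.

The iteration of [4] is

$$P^0=O,\qquad (I-P^k+TP^k)\,x^{k+1}=b,\qquad P^{k+1}=P(x^{k+1}). \tag{2}$$

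Let $S_k=\{i:P^k_{ii}=1\}$, and set

$$y^k=P^kx^{k+1},\qquad r^k=b-Ty^k=(I-P^k)x^{k+1}.$$

Thus $y^k$ vanishes outside $S_k$, and $r^k$ vanishes on $S_k$. Computing $y^k$ takes $k$ nontrivial linear solves. The following facts are proved in [4, Section 4].

**Lemma 1.** *Iteration (2) is well defined up to the first index $K$ with $r^K\le0$, and $K\le n$. For $k<K$,*

$$S_k\subset S_{k+1}=\{i:r_i^k\ge0\},\qquad 0\le y^k\le y^{k+1}.$$

*The vector $y=y^K$ solves (1). The solution is unique under **T1**, and under **T2** if $v^Tb<0$. Under **T2**, $S_K$ is a proper subset.*

We put $y^k=y$ for $k>K$ and study the errors

$$E_k=\|y-y^k\|_T,\qquad E_0=\|y\|_T .$$

The definition of $r^k$ gives the layer-by-layer property (cf. [11]):

$$b_i<0,\quad i\in S_{k+1}\setminus S_k\quad\Longrightarrow\quad T_{ij}\neq0\ \text{ for some } j\in S_k. \tag{3}$$

**Remark 1.** Let $D_1,D_2$ be positive diagonal matrices. Replacing $(T,b)$ by $(D_1TD_2,D_1b)$ leaves the sets $S_k$ unchanged and replaces $y^k$ by $D_2^{-1}y^k$. Our results therefore cover matrices that can be symmetrized in this way, in the corresponding norm.

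## 3. The Newton-type iteration as a conjugate gradient process

Assume $K\ge1$. For $j=1,\dots,K$, define

$$s^j=y^j-y^{j-1},\qquad a_j=\|s^j\|_T^2,\qquad g^j=\max\{0,r^{j-1}\},\qquad \gamma_j=\|g^j\|>0 .$$

The step $s^j$ is nonnegative and supported in $S_j$. The vector $g^j$ is supported in $S_j\setminus S_{j-1}$, so the $g^j$ are mutually orthogonal. We begin with a preliminary result.

**Lemma 2.** *The following hold.*

*(a) The steps $s^j$ are $T$-orthogonal, $a_j>0$, and $E_k^2=\sum_{j>k}a_j$.*

*(b) $(g^i)^Ts^j\ge a_j$ if $i\le j$, and $(g^i)^Ts^j=0$ if $i>j$.*

*(c) $\gamma_i^2\,(1/a_i+1/a_{i-1})\le\alpha$, with the convention $1/a_0=0$.*

*Proof.* The vector $Ts^j=r^{j-1}-r^j$ agrees with $g^j$ on $S_j$, and hence vanishes on $S_{j-1}$. This gives the orthogonality. It also gives $s^j\ne0$, so $a_j>0$, and

$$a_j=(s^j)^Tr^{j-1}.$$

For $i\le j$ we have $r^{i-1}=r^{j-1}+\sum_{l=i}^{j-1}Ts^l$. Therefore

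$$a_j=(s^j)^Tr^{i-1}\le (s^j)^Tg^i,$$

because $s^j\ge0$. For $i>j$ the supports of $g^i$ and $s^j$ are disjoint. This proves (a) and (b).

Next, $(g^i)^TTs^i=\gamma_i^2$. For $i\ge2$, the residual $r^{i-2}$ is negative outside $S_{i-1}$, so

$$(g^i)^TTs^{i-1}=(g^i)^T(r^{i-2}-r^{i-1})\le-\gamma_i^2 .$$

Since $g^i\ge0$ and $B\ge O$, Bessel's inequality for the form $T$ yields

$$\alpha\gamma_i^2\ge (g^i)^TTg^i\ge \frac{\gamma_i^4}{a_i}+\frac{\gamma_i^4}{a_{i-1}}.\qquad\square$$

From now on, $0<\lambda_1\le\lambda_2\le\cdots$ denote the eigenvalues of $T_{S_K}$. By interlacing, $\lambda_j\ge\lambda_j(T)$.

**Theorem 1.** *Let $H$ be the symmetric tridiagonal matrix of order $K$ with*

$$H_{ii}=\gamma_i^2\Big(\frac1{a_i}+\frac1{a_{i-1}}\Big),\qquad H_{i,i+1}=-\frac{\gamma_i\gamma_{i+1}}{a_i}.$$

*Its spectrum lies in $[\lambda_1,\,2\alpha-\lambda_1]$. For $k=0,\dots,K$, the $k$th CG iterate for $Hz=\gamma_1e_1$, started from zero, has error exactly $E_k$ in the $H$-norm.*

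*Proof.* Let $M$ be upper triangular, with $M_{ij}=\sqrt{a_j}/\gamma_i$ for $i\le j$. Its inverse is upper bidiagonal, with

$$(M^{-1})_{ii}=\gamma_i/\sqrt{a_i},\qquad (M^{-1})_{i,i+1}=-\gamma_{i+1}/\sqrt{a_i}.$$

Consequently $H=(MM^T)^{-1}$.

Let $G$ have columns $g^i/\gamma_i$, and let $D$ have columns $s^j/\sqrt{a_j}$. Then $G^TG=I$ and $D^TTD=I$. The columns of $D$ are supported in $S_K$, so $\|D\|^2\le1/\lambda_1$. Lemma 2(b) says that $O\le M\le G^TD$ entrywise. Hence

$$\|H^{-1}\|=\|M\|^2\le\|G^TD\|^2\le1/\lambda_1 .$$

By Lemma 2(c), the symmetric matrix $\alpha I-H$ is entrywise nonnegative. Its spectral radius is therefore its largest eigenvalue, which is at most $\alpha-\lambda_1$. This locates the spectrum of $H$.

Since $H$ is irreducible and tridiagonal, the $k$th Krylov space is spanned by $e_1,\dots,e_k$. The $k$th CG iterate is the $H$-orthogonal projection of the solution onto this space. The leading blocks of order $k$ satisfy $H_k^{-1}=M_kM_k^T$, so the squared $H$-norm of that iterate is

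$$\gamma_1^2(H_k^{-1})_{11}=a_1+\dots+a_k .$$

Its squared error is thus $a_{k+1}+\dots+a_K=E_k^2$. $\square$

Identifying a process with exact CG for another tridiagonal matrix is a device used by Greenbaum [8] in the study of rounding errors. Here it transfers the classical CG estimate to the PLS. Let $C_k$ be the Chebyshev polynomial of the first kind.

**Theorem 2.** *Let $T$ satisfy **T1**, with $\rho(B)\le\rho$ and $0<\rho<\alpha$. Then, for every $b$ and $k$,*

$$E_k\le\frac{E_0}{C_k(\alpha/\rho)} . \tag{4}$$

*For no $k\ge1$, $\alpha$ and $\rho$ can the factor be improved over this class of matrices.*

*Proof.* We have $\lambda_1\ge\alpha-\rho$, so the spectrum of $H$ lies in $[\alpha-\rho,\alpha+\rho]$. For a spectrum in $[a,a']$ with $0<a<a'$, $k$ steps of CG divide the energy error by at least $C_k\big((a'+a)/(a'-a)\big)$; see [12, Section 6.11]. This gives (4).

For the last claim, let $Z$ be the cyclic shift of order $2k$, with indices $-k<i\le k$. Take $B=\frac\rho2(Z+Z^T)$, $b_0=1$, and $b_i=-\delta$ for $i\ne0$. For small $\delta>0$, the solution is $y=T^{-1}b>0$. By (3), $y^k$ vanishes at the node $k$. The Cauchy–Schwarz inequality then gives

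$$E_k^2\ge y_k^2/(T^{-1})_{kk}.$$

As $\delta\to0$, $y$ tends to $z=T^{-1}e_0$, whose entries are proportional to $\cosh\mu(k-|i|)$, where $\cosh\mu=\alpha/\rho$. Moreover $E_0^2\to z_0=(T^{-1})_{kk}$. Hence

$$\liminf_{\delta\to0}E_k/E_0\ge z_k/z_0=1/\cosh\mu k=1/C_k(\alpha/\rho).\qquad\square$$

The right-hand side of (4) is also the sharp bound for CG on linear systems with spectrum in $[\alpha-\rho,\alpha+\rho]$ (cf. [7]). In this sense, the obstacle does not increase the worst-case number of steps.

**Remark 2.** Symmetry is essential. Take $T=\alpha I-\rho Z$, with $Ze_i=e_{i+1}$ cyclically and $n>k$. Let $b_1=1$ and $b_i=-\delta$ for $i>1$. Then $y^k_{k+1}=0$ by (3), while $y_{k+1}/\|y\|_\infty\to(\rho/\alpha)^k$ as $\delta\to0$. This is only the rate of the Jacobi method.

**Remark 3.** Under **T1**, all our upper bounds hold for any initial $0$–$1$ diagonal matrix $P^0$, with $E_{k+1}$ and $E_1$ in place of $E_k$ and $E_0$. Indeed, $u=\max\{0,y^0\}$ is supported in $S_1$, and $Tu\le Ty^0\le b$ on $S_1$. Hence $y^1\ge u\ge0$ and $S_2=\{i:r^1_i\ge0\}$. By induction, iteration (2) with right-hand side $r^1$ produces the sets $S_{k+1}$ and the vectors $y^{k+1}-y^1$.

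## 4. Superlinear convergence

Estimate (4) uses only the smallest eigenvalue. The next result shows that, to keep the iteration slow for a long time, many small eigenvalues are needed.

**Theorem 3.** *Let $T$ satisfy **T1** or **T2**. For positive integers $J$ and $m$ with $2Jm<K$,*

$$E_{2Jm}\le E_0\prod_{j=1}^J\frac{\alpha}{m^2\lambda_j}. \tag{5}$$

*Proof.* Split the steps into the blocks

$$I_l=\{(l-1)m+1,\dots,lm\}\quad(l=1,\dots,2J),\qquad I_{2J+1}=\{2Jm+1,\dots,K\}.$$

Set $A_l=\sum_{j\in I_l}a_j$ and $\tau_l=\sum_{i\in I_l}\gamma_i^{-2}$, and define

$$z^l=A_l^{-1/2}\sum_{j\in I_l}s^j,\qquad u^l=\tau_l^{-1/2}\sum_{i\in I_l}\gamma_i^{-2}g^i .$$

The $z^l$ are $T$-orthonormal and the $u^l$ are orthonormal. For $l\le2J$, Lemma 2(b) gives

$$(u^l)^Tz^{l+1}\ge\sqrt{\tau_lA_{l+1}}.$$

Lemma 2(c) and the Cauchy–Schwarz inequality give

$$\tau_l\ge\frac1\alpha\sum_{i\in I_l}\frac1{a_i}\ge\frac{m^2}{\alpha A_l}.$$

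Consequently,

$$\frac{A_{l+1}}{A_l}\le\frac{\alpha}{m^2}\big((u^l)^Tz^{l+1}\big)^2,\qquad l=1,\dots,2J. \tag{6}$$

Now let $l$ run over the $J$ odd indices in $\{1,\dots,2J\}$. Collect the $u^l$ as the columns of $U$, and the $z^{l+1}$ as the columns of $V$. By Lemma 2(b), $(u^l)^Tz^{l'+1}=0$ for $l\ge l'+2$. Thus $U^TV$ is triangular, and

$$\prod_{l\text{ odd}}\big((u^l)^Tz^{l+1}\big)^2=\det(U^TV)^2\le\det(V^TV)\le\prod_{j=1}^J\lambda_j^{-1}.$$

The first inequality holds because $U^TU=I$. For the second, $V^TTV=I$ implies that $V^TV$ is an orthogonal compression of $T_{S_K}^{-1}$, so interlacing applies. The same estimate holds for the even indices.

Multiplying the $2J$ inequalities (6), we obtain

$$\frac{A_{2J+1}}{A_1}\le\prod_{j=1}^J\Big(\frac{\alpha}{m^2\lambda_j}\Big)^2 .$$

Finally, $A_{2J+1}=E_{2Jm}^2$ and $A_1\le E_0^2$. $\square$

## 5. The classical obstacle problem

Consider the grid $\{1,\dots,N\}^d$, with $d\ge2$ and $n=N^d$. Let $L^{\rm Dir}$ be the standard $(2d+1)$-point matrix, that is, the Kronecker sum of $d$ copies of $\operatorname{tridiag}(-1,2,-1)$.

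For Neumann conditions, let $L_1$ be the Laplacian of the path with $N$ nodes, and let $W=\operatorname{diag}(\omega,1,\dots,1,\omega)$ with $1\le\omega\le3/2$. Eliminating the boundary values gives the one-dimensional matrix $W^{-1}L_1$. The two-point formula corresponds to $\omega=1$, and the three-point formula used in [4] to $\omega=3/2$.

By Remark 1 we may symmetrize, and we let $L^{\rm Neu}$ be the Kronecker sum of $d$ copies of $W^{-1/2}L_1W^{-1/2}$. It satisfies **T2**. With $\mathcal W=W\otimes\dots\otimes W$,

$$\|\mathcal W^{1/2}f\|_{L^{\rm Neu}}^2=\sum_{\text{edges }ij}\kappa_{ij}(f_i-f_j)^2,\qquad 1\le\kappa_{ij}\le(3/2)^{d-1}. \tag{7}$$

Below, $c,c',c_1,c_2$ are positive constants depending only on $d$, and $c,c'$ may change from line to line. The symbol $\asymp$ means equality up to such factors. Put

$$\chi=\log N\ \ (d=2),\qquad \chi=N^{d-2}\ \ (d\ge3).$$

For a given matrix, let $\mathcal K(\varepsilon)$ be the least $k$ such that $E_k\le\varepsilon E_0$ for all admissible $b$.

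**Lemma 3.** *The bound $\lambda_j(L)\ge j^{2/d}/(2N^2)$ holds for $L=L^{\rm Dir}$ and $j\ge1$, and for $L=L^{\rm Neu}$ and $j\ge2$. The eigenvalues of every proper principal submatrix of $L^{\rm Neu}$ are at least $c/(\chi N^2)$.*

*Proof.* The one-dimensional Dirichlet eigenvalues are

$$4\sin^2\frac{\pi t}{2N+2}\ge \frac{t^2}{N^2},\qquad t=1,\dots,N.$$

Among any $j$ multi-indices, one has an entry $t\ge j^{1/d}$. The one-dimensional Neumann eigenvalues are at least

$$\frac23\cdot4\sin^2\frac{\pi t}{2N}\ge\frac{2t^2}{N^2},\qquad t=0,\dots,N-1.$$

Among any $j\ge2$ multi-indices, one has an entry $t\ge j^{1/d}/2$. This proves the first claim.

By (7), it suffices to prove the second claim for $\omega=1$. Then $L=L^{\rm Neu}$ has orthonormal eigenvectors that are products of cosines, with squared entries at most $2^d/n$. If $f$ vanishes at a node $o$, expansion in these eigenvectors and the Cauchy–Schwarz inequality give

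$$f_i^2=(f_i-f_o)^2\le\|f\|_L^2\,\frac{2^{d+2}}n\sum_{j=2}^n\frac{2N^2}{j^{2/d}}\le c'\,\frac{\chi N^2}{n}\,\|f\|_L^2 .$$

Summing over $i$ completes the proof. $\square$

**Theorem 4.** *For each $d\ge2$ there is $\varepsilon_d>0$ such that, for $N\ge16$ and $0<\varepsilon\le\varepsilon_d$,*

$$\mathcal K(\varepsilon)\asymp\min\Big\{N^d,\ N\Big(\log\frac1\varepsilon\Big)^{1-1/d}\Big\}\qquad\text{for }T=L^{\rm Dir},$$

$$\mathcal K(\varepsilon)\asymp\min\Big\{N^d,\ N\Big(\log\frac\chi\varepsilon\Big)^{1-1/d}\Big\}\qquad\text{for }T=L^{\rm Neu}.$$

*Proof of the upper bounds.* The bound $N^d$ is Lemma 1. Take $\alpha=2d+1$. For $1\le J\le N^d$, let

$$m=\big\lceil e\sqrt{2\alpha}\,NJ^{-1/d}\big\rceil,\qquad\text{so that}\qquad 2Jm\le c'NJ^{1-1/d}.$$

If $2Jm\ge K$, then $E_{2Jm}=0$. Otherwise, in the Dirichlet case, (5), Lemma 3 and $J!\ge(J/e)^J$ give

$$\frac{E_{2Jm}}{E_0}\le\Big(\frac{J^{2/d}}{e^2}\Big)^J(J!)^{-2/d}\le e^{-J}. \tag{8}$$

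In the Neumann case only the factor $j=1$ changes, and the bound becomes $c'\chi e^{-J}$.

Choose $J=\lceil\log(1/\varepsilon)\rceil$ or $J=\lceil\log(c'\chi/\varepsilon)\rceil$, respectively. If this value exceeds $N^d$, the bound $N^d$ already suffices. The lower bounds are proved in Section 7. $\square$

For the five-point Dirichlet problem, the worst-case error thus decays like $\exp(-ck^2/N^2)$. This is a superlinear curve in the variable $k/N$, consistent with the observations in [11]. We also obtain a bound for exact termination.

**Corollary 1.** *Fix $d\ge2$ and $t>0$, and let $T$ be $L^{\rm Dir}$ or $L^{\rm Neu}$. If every positive entry of $y$ is at least $N^{-t}\|y\|_T$, then $K=O(N(\log N)^{1-1/d})$.*

*Proof.* Let $k<K$. If $y$ were supported in $S_k$, we would have $E_k^2=(y-y^k)^T(r^k-r^K)=0$, contrary to Lemma 2(a). Hence $y_i>0$ for some $i\notin S_k$, and

$$E_k^2\ge\lambda_1y_i^2\ge c\,N^{-2t-2}\chi^{-1}E_0^2 .$$

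Now apply Theorem 4. $\square$

## 6. The parabolic obstacle problem

One implicit Euler step on a mesh of size $h$ leads to problem (1) with the matrix $I+(\Delta t/h^2)L$; see [4, Section 5]. By Remark 1, we may take

$$T=\sigma I+L,\qquad \sigma=h^2/\Delta t .$$

**Theorem 5.** *Let $L=L^{\rm Dir}$ and $0<\sigma\le1$, or let $L=L^{\rm Neu}$ and $N^{-2}\le\sigma\le1$. For $d\ge2$, $N\ge16$ and $0<\varepsilon\le\varepsilon_d$,*

$$\mathcal K(\varepsilon)\asymp\min\Big\{N^d,\ N\Big(\log\frac1\varepsilon\Big)^{1-1/d},\ \frac1{\sqrt\sigma}\log\frac1\varepsilon\Big\}.$$

*Proof of the upper bound.* In both cases $\lambda_j(T)\ge j^{2/d}/(2N^2)$ for all $j\ge1$, so (8) holds.

Next, apply Theorem 2 with $\alpha=2d+\sigma$ and $\rho=2d$. Since $\cosh\mu\le1+\mu^2$ for $0\le\mu\le1$, we obtain

$$E_k\le2\exp\big(-k\sqrt{\sigma/(2d)}\big)E_0 .$$

The lower bound is proved in Section 7. $\square$

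In particular, take Dirichlet conditions, $\Delta t\ge h^2$ and a fixed $\varepsilon\le\varepsilon_d$. The worst-case count stays bounded under mesh refinement if and only if $\Delta t=O(h^2)$. The mesh independence reported in [4] for one test with a fixed $\Delta t$ therefore cannot hold for all data.

## 7. Worst-case examples

### 7.1. A winding channel

The first example forces the iteration along a long channel, in which the solution decays slowly.

**Lemma 4.** *Let $T=\sigma I+L$, where $0\le\sigma\le1$ and $L$ is $L^{\rm Dir}$ or $L^{\rm Neu}$. Let $q\ge1$ be an integer and $\ell\ge2$ an even integer, with $8\ell q^{1/d}\le N$. Then there is an admissible $b$ such that*

$$E_{q\ell}\ge\exp\big(-c_1q(1+\ell\sqrt\sigma)\big)E_0>0,$$

*where $c_1\ge1$ depends only on $d$.*

*Proof.* **The channel.** Let $p=\lceil3q^{1/d}\rceil$. Then $3\le p\le4q^{1/d}$, $p^d\ge3q$ and $p\ell\le N/2$. Consider the cubes

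$$(2,\dots,2)+\ell\,t+\{1,\dots,\ell-1\}^d,\qquad t\in\{0,\dots,p-1\}^d .$$

Order them by running through the rows parallel to the first axis in alternating directions, so that consecutive cubes face each other. Keep the first $3q$ cubes, $Q_1,\dots,Q_{3q}$. Between $Q_t$ and $Q_{t+1}$ lies a layer of $(\ell-1)^{d-1}$ nodes, which we call a door. Let $\Gamma$ be the union of these cubes and doors.

Since $\Gamma\subset[3,N/2+1]^d$, the columns of $T$ indexed by $\Gamma$ are those of $\sigma I+L^{\rm Dir}$. Since $\Gamma$ lies in a box of side $p\ell-1$, the eigenvalues of $T_\Gamma$ are at least

$$\lambda:=\sigma+(p\ell)^{-2}.$$

Inside $\Gamma$, a door is adjacent only to its two cubes. A cube $Q_t$, $1<t<3q$, that is not at an end of its row has two opposite doors, and crossing it takes at least $\ell$ steps. The cube $Q_2$ is of this kind, and so is at least one of any three consecutive cubes with indices below $3q$. Hence the distance from $Q_1$ to $Q_{3q}$ within $\Gamma$ is at least $q\ell$.

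**Decay along the channel.** Let $\phi_t=\prod_{l=1}^d\sin(\pi\xi_l/\ell)$ on $Q_t$, in local coordinates $0<\xi_l<\ell$, and let $\phi_t=0$ elsewhere. It is an eigenvector of $T_{Q_t}$, with an eigenvalue $\nu\le\sigma+d\pi^2/\ell^2$ independent of $t$.

Let $z=T_\Gamma^{-1}\phi_1$, extended by zero. Then $z>0$ on $\Gamma$, and $z\ge\phi_1/\nu$ by the discrete maximum principle. We claim that

$$z\ge\eta^{t-1}\phi_t/\nu,\qquad \eta=\tfrac15\exp\big(-\tfrac32(\ell\sqrt\sigma+\pi\sqrt d)\big). \tag{9}$$

Suppose that (9) holds for $t$. Orient the local coordinates so that $Q_{t+1}=Q_t+\ell e_1$, and define $\mu>0$ by

$$2\cosh\mu-2=\sigma+(d-1)\big(2-2\cos(\pi/\ell)\big).$$

Then $\mu\ell\le\ell\sqrt\sigma+\pi\sqrt d$. The function

$$F(\xi)=\frac{\sinh\mu(2\ell-\xi_1)}{\sinh(3\mu\ell/2)}\prod_{l\ge2}\sin\frac{\pi\xi_l}\ell$$

satisfies the homogeneous difference equation in the box $\{\ell/2<\xi_1<2\ell,\ 0<\xi_l<\ell\text{ for }l\ge2\}$, which is contained in $\Gamma$. It equals $\phi_t$ on the face $\xi_1=\ell/2$ and vanishes on the other faces. Since $z\ge0$, and $Tz\ge0$ on $\Gamma$, the maximum principle gives $z\ge\eta^{t-1}F/\nu$ in the box.

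The inequalities $\sin u\le u\le\sinh u\le ue^u$, for $u\ge0$, show that on $Q_{t+1}$

$$F\ge\frac2{3\pi}e^{-3\mu\ell/2}\phi_{t+1}\ge\eta\,\phi_{t+1}.$$

This proves (9).

**The data.** Set $b=\phi_1$ on $Q_1$, $b=-\delta$ on $\Gamma\setminus Q_1$, and $b=-\beta$ outside $\Gamma$. Let $y=T_\Gamma^{-1}b_\Gamma$, extended by zero. For small $\delta>0$ we have $z/2\le y\le z$. For large $\beta$ we have $Ty>b$ outside $\Gamma$. Thus $y$ solves (1). Under **T2**, $v^Tb=-v^T(Ty-b)<0$, so $b$ is admissible and the solution is unique.

Since $y^k\le y$, the residual $r^k$ is negative outside $\Gamma$. Hence every $S_k$ is contained in $\Gamma$. Moreover $S_1=Q_1$. By (3), $S_{q\ell}$ does not meet $Q_{3q}$, and so $y-y^{q\ell}=y$ on that cube. Therefore

$$E_{q\ell}^2\ge\frac{\lambda\,\eta^{6q}}{4\nu^2}\|\phi_1\|^2,\qquad E_0^2=b^Ty\le\phi_1^Tz\le\frac{\|\phi_1\|^2}\lambda .$$

As $\lambda/\nu\ge1/(d\pi^2p^2)$ and $p^2\le16q$, we conclude that

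$$E_{q\ell}/E_0\ge\eta^{3q}/(32d\pi^2q),$$

which proves the lemma. $\square$

*Proof of the lower bounds in Theorem 5 and in the Dirichlet case of Theorem 4.* Let $\varepsilon_d=e^{-4c_1}$ and $\Lambda=\log(1/\varepsilon)$. Choose

$$q=\big\lfloor\min\{\Lambda/(4c_1),\ (N/16)^d\}\big\rfloor\ge1 .$$

Let $\ell$ be the largest even integer not exceeding $\min\{N/(8q^{1/d}),\,2/\sqrt\sigma\}$, the second term being omitted if $\sigma=0$. This minimum is at least $2$, so $\ell$ is at least half of it. Lemma 4 gives $E_{q\ell}\ge e^{-3c_1q}E_0>\varepsilon E_0$, whence $\mathcal K(\varepsilon)>q\ell$.

If $q$ is determined by the term $(N/16)^d$, then $q\ell\ge2q\ge(N/16)^d$. Otherwise $q\ge\Lambda/(8c_1)$, and

$$q\ell\ge c\min\{N\Lambda^{1-1/d},\ \Lambda/\sqrt\sigma\}.\qquad\square$$

### 7.2. A single contact point

The preceding argument also applies to $T=L^{\rm Neu}$, and gives

$$\mathcal K(\varepsilon)\ge c\min\{N^d,\ N\Lambda^{1-1/d}\}. \tag{10}$$

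To obtain the factor $\chi$, we change the data so that the walls of the channel eventually leave the obstacle. The remaining residual must then be carried by a single node.

**Lemma 5.** *Let $T=L^{\rm Neu}$. There is $c_2>0$ with the following property. Let $q$ be an integer with $1\le q\le\min\{(\log\chi)/c_2,\ (N/16)^d\}$, and let $\ell$ be the largest even integer not exceeding $N/(8q^{1/d})$. Then some admissible right-hand side has relative error at least $1/\sqrt2$ at step $q\ell$.*

*Proof.* Take $b$ from Lemma 4, with $\sigma=0$. Set $k=q\ell$, $g=g^{k+1}\ne0$ and $o=(N,\dots,N)$. Define

$$\tilde b_i=b_i\ \ (i\in S_{k+1}),\qquad \tilde b_o=-\tilde\beta,\qquad \tilde b_i=(Ty^k)_i-\tilde\delta\ \ \text{otherwise}.$$

For $l\le k$ and $i\notin S_{k+1}\cup\{o\}$,

$$(\tilde b-Ty^l)_i=\big(T(y^k-y^l)\big)_i-\tilde\delta<0,$$

because $y^k-y^l$ is nonnegative and vanishes at $i$. The residual at $o$ is also negative for large $\tilde\beta$. By induction, $\tilde b$ produces the same iterates $y^0,\dots,y^k$ as $b$.

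Let $S$ be the grid without $o$, and let $\zeta=T_S^{-1}(\tilde b-Ty^k)_S$, with $\zeta_o=0$. As $\tilde\delta\to0$, $\zeta$ tends to $T_S^{-1}g$, which is positive on $S$. Thus, for small $\tilde\delta$ and large $\tilde\beta$, the vector $y^k+\zeta$ solves (1) for $\tilde b$, and $v^T\tilde b<0$. Since $T\zeta$ vanishes on $S_k$, the squared relative error at step $k$ is

$$\frac{\|\zeta\|_T^2}{\|y^k\|_T^2+\|\zeta\|_T^2}.$$

As $\|y^k\|_T\le E_0$, it suffices to show that $\|\zeta\|_T\ge E_0$. Here $E_0$, $E_k$ and $y$ refer to the original data $b$.

Define a grid function $f$ by

$$f_i=\frac{\log(1+\|i-o\|_\infty)}{\log(N/2)}\quad(d=2),\qquad f_i=1\text{ for }i\ne o,\ \ f_o=0\quad(d\ge3).$$

Then $\psi=\mathcal W^{1/2}f$ vanishes at $o$ and is at least $1$ on $\Gamma$. By (7), $\|\psi\|_T^2\le c'N^{d-2}/\chi$. Indeed, for $d=2$ there are $2(t+1)$ edges between the nodes at distances $t$ and $t+1$ from $o$, and $f$ changes by at most $1/((t+1)\log(N/2))$ across each. For small $\tilde\delta$ we therefore have

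$$\|\zeta\|_T^2\ge\tfrac12\,g^TT_S^{-1}g\ge\frac{(g^T\psi)^2}{2\|\psi\|_T^2}\ge c\,\chi N^{2-d}\|g\|_1^2 .$$

We now bound $\|g\|_1$ from below. Comparison with the function $i_1(N+1-i_1)/2$ gives $\|y\|_\infty\le\|z\|_\infty\le N^2$. By Lemma 2(b),

$$E_k^2\le g^T(y-y^k)\le N^2\|g\|_1 .$$

Furthermore $E_k\ge e^{-c_1q}E_0$, and, since $\ell\ge N/(16q^{1/d})$,

$$E_0^2\ge a_1=(\ell/2)^d/\nu\ge c\,\ell^{d+2}\ge c\,N^{d+2}q^{-2}.$$

Combining these estimates,

$$\|\zeta\|_T^2\ge c\,\chi N^{-d-2}e^{-4c_1q}E_0^4\ge c\,\chi\,q^{-2}e^{-4c_1q}E_0^2\ge\chi e^{-c_2q}E_0^2$$

for a suitable $c_2$. The last quantity is at least $E_0^2$, by the choice of $q$. $\square$

*Proof of the Neumann lower bound in Theorem 4.* If $\log\chi<c_2$, then $\log(\chi/\varepsilon)\le c'\Lambda$ and (10) suffices. Otherwise, Lemma 5 with the largest allowed $q$ gives

$$\mathcal K(\varepsilon)\ge c\min\{N^d,\ N(\log\chi)^{1-1/d}\}.$$

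Together with (10) and $\log(\chi/\varepsilon)\le2\max\{\Lambda,\log\chi\}$, this is the required bound. $\square$

## 8. Conclusions

For symmetric $M$-matrices and exact linear solves, the Newton-type iteration for the PLS has the energy errors of a conjugate gradient process. It obeys the Chebyshev bound with its optimal constant, and a superlinear bound governed by the small eigenvalues.

On cubic grids in dimension $d\ge2$, these results give the exact order of the worst-case number of steps, for both kinds of boundary conditions and for the stated ranges of the time step. In two dimensions, a fixed small tolerance requires of order $N$ steps with Dirichlet conditions, and of order $N\sqrt{\log\log N}$ steps with Neumann conditions. The upper bounds hold for all admissible data. The lower bounds use specially constructed data, so particular problems may converge faster.
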